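\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Fake Continuum Random Trees]{Fake Continuum Random Trees and the Limits of Invariant Tests for Tree-structured Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goodness-of-fit tests for large trees can be based on the subtree spanned by $k$ random leaves, whose squared length is $\chi^2_{2k}$ under the Continuum Random Tree (CRT). We construct alternatives against which such tests have power exactly equal to their size. For each $d\in\{3,4,\ldots,\infty\}$ there is a compact random tree in which every branch point has $d$ children, and yet the squared length is $\chi^2_{2k}$ for each $k$ separately. For each $r$ there is a random binary tree, singular with respect to the CRT, for which the unordered branch lengths of any $r$ sampled subtrees, of any sizes, have the same joint law as under the CRT. The second construction is also exact for critical finite-variance conditioned Galton--Watson trees of every size. We then determine how much unordered branch lengths do reveal. Their laws for $r$ nested subtrees force the Brownian law on $k$ leaves if and only if $k\le 2r$. Without nesting, the number of subtrees required is of order $\log k$.
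\end{abstract}

\maketitle

\section{Introduction}
Large trees are hard to compare directly, and inference on them usually proceeds through summaries. \citet{BKDRB} proposed a simple one: choose $k$ leaves at random, form the subtree that they span with the root, called the $L$-tree, and record its total length. Large conditioned Galton--Watson trees are approximated by the Continuum Random Tree (CRT) of \citet{A91,A93}, for which the square of this length is $\chi^2_{2k}$. This yields one-sample $\chi^2$ tests and two-sample $F$ tests. The tests are motivated by invariance: the null density is symmetric in the branch lengths, so attention is restricted to symmetric functions of them. The theory for these goodness-of-fit tests concerns their level. It leaves open whether a better choice of $k$, or a better invariant statistic, would detect every departure from the model.

Results on tree reconstruction give some reason for hope. The joint law of the lengths spanned by successively sampled leaves determines an ultrametric measure space \citep{GPW}. It also determines a finite tree with edge lengths in general position, and even the law of a random binary tree with unit edges \citep{EL}. \citet{Lin} studies reconstruction from the three-dimensional marginals of this sequence. In the other direction, \citet{EG} found non-isomorphic trees with identical subtree counts, and \citet[Appendix B]{Lin} gives two finite unrooted trees for which each single length has the same law. In those examples both trees are designed for the purpose. The testing problem is more constrained, because one of the two laws is prescribed. We know of no earlier example that matches the lengths of the CRT at all sample sizes.

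We give such examples, and determine how far they can be pushed. In each of them the leaves are sampled independently from a random tree, so the laws of the $L$-trees are projective and do not depend on the labelling.
\begin{enumerate}[(i)]
\item \emph{Total length.} The $\chi^2$ laws, for all $k$, do not even imply that the tree is binary. They hold exactly for a tree in which every branch point has infinitely many children (Theorem \ref{degree}).
\item \emph{Invariant tests.} For each $r$, a single alternative defeats every test based on the unordered branch lengths of $r$ $L$-trees per tree, whatever the numbers of trees and sampled leaves. The shape of one large $L$-tree from one tree detects this alternative. Both statements hold for the CRT and for critical finite-variance conditioned Galton--Watson trees (Theorems \ref{even} and \ref{gw}).
\item \emph{Sharpness.} The unordered branch lengths of $r$ nested $L$-trees certify the Brownian law on exactly $2r$ leaves. For arbitrary $L$-trees the number is exponential in $r$ (Theorem \ref{count}).
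\end{enumerate}

The question is the analogue for trees of the search for fake Brownian motions \citep{HK} and weak Brownian motions of a given order \citep{FWY}. Our first construction uses a continuous form of the min-wise independence of \citet{BCFM}, and its basic step is a Bertino copula \citep{FN}. The second rests on the classical fact that even permutations act transitively on subsets of a given size \citep{BP}. The use of lengths in general position to identify branches follows \citet{EL}.

Section \ref{prelim} fixes notation and states the facts that we use. Section \ref{nonbinary} constructs the non-binary alternatives. Section \ref{binary} treats invariant tests, first for the CRT and then for finite trees. Section \ref{sharp} gives the matching positive results, and Section \ref{disc} discusses limitations. All proofs are in the Supplementary Material that follows the references.

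\section{Notation and preliminaries}\label{prelim}
\noindent\underline{\emph{Trees and models}}: A tree $\tau$ is a compact rooted real tree with a probability measure $\mu$, called mass. A finite tree with positive edge lengths is a special case, with $\mu$ uniform on its leaves. ``Above'' means farther from the root, and $\tau_x$ consists of $x$ and its descendants. The number of children of $x$ is the number of components of $\tau_x\setminus\{x\}$. A branch point has at least two children. A \emph{model} is the law of a random tree.

\medskip
\noindent\underline{\emph{$L$-trees}}: Given $\tau$, let $X_1,X_2,\ldots$ be independent with law $\mu$. For a finite set $B$ of indices, $L(\tau,B)$ is the union of the paths from the root to the labelled points $X_i$, $i\in B$. Its vertices are the root, these points and its own branch points. Its \emph{branches} are the segments between adjacent vertices. Its \emph{shape} is what remains when lengths are forgotten; we ignore planar order. Write $[k]=\{1,\ldots,k\}$, and let $S_k$ be the total length of $L(\tau,[k])$.

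An $L$-tree on $k$ points has at most $2k-1$ branches. Equality holds exactly when the points are distinct leaves, the root has one child and every branch point has two. We then call the $L$-tree binary.

\medskip
\noindent\underline{\emph{Inventories}}: The \emph{inventory} $I(\tau,B)$ is the unordered list of the branches of $L(\tau,B)$. For each branch it records the length, the labels at the upper end, if any, and whether the lower end is the root. It does not record how the branches fit together. Every symmetric function of the branch lengths is a function of the inventory. In particular, this is true of the invariant test functions of \citet{BKDRB}.

\medskip
\noindent\underline{\emph{The Continuum Random Tree}}: The CRT $\T$ is the tree coded by twice a standard Brownian excursion. It is binary, and its mass has full support and is carried by the leaves. Its height has a continuous law with all moments finite. We use three further facts.
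\begin{enumerate}[(C1)]
\item $L(\T,[k])$ is binary. On each labelled binary shape, its branch lengths have density $se^{-s^2/2}$, where $s$ is their sum. The lengths $S_1<S_2<\cdots$ form a Poisson process of rate $t\,dt$, so $S_k^2\sim\chi^2_{2k}$ \citep{A91,A93}.
\item Let $X$ have law $\mu$, and let $\ell$ be its distance from the root. The subtrees hanging from the path to $X$ have masses $w_1>w_2>\cdots>0$ with sum one. They are attached at heights $\ell U_1,\ell U_2,\ldots$, where the $U_i$ are independent and uniform on $[0,1]$. After dividing distances by $\sqrt{w_i}$ and mass by $w_i$, the subtrees are independent copies of $\T$. These copies, the sequence $(U_i)$ and the pair $(\ell,(w_i))$ are independent. This is Bismut's decomposition; see \citet{HPW}.
\item Almost surely there is a unique branch point, the centroid, whose removal leaves three components of mass less than $1/2$ \citep{A94}.
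\end{enumerate}

\medskip
\noindent\underline{\emph{Conditioned Galton--Watson trees}}: Let $\pi$ be an offspring distribution with mean one and finite, positive variance. For each attainable size $n$, the tree $\tau_n$ equals a given ordered tree on $n$ vertices with probability proportional to $\prod_v\pi_{o(v)}$, where $o(v)$ is the out-degree of $v$. Its edge lengths are independent and identically distributed positive variables, possibly constant.

For each $k$, the shape of $L(\tau_n,[k])$ converges in law to that of $L(\T,[k])$. For sampled vertices this follows from the invariance principle of \citet{A93}. It holds for sampled leaves as well, because the depth-first sequence of out-degrees is a cyclic shift of an exchangeable sequence, so the leaves are asymptotically equidistributed along it.

\section{A generative model for non-binary trees with $\chi^2$ lengths}\label{nonbinary}
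Apply (C2) to $\T$, then independently inside each subtree, and so on. Index the subtrees by finite words $u$ of positive integers, with $ui$ the $i$th heaviest subtree inside subtree $u$. Let $w_u$ be the mass of subtree $u$. We call the path chosen in it \emph{stick} $u$, and write $\ell_u$ for its length. The CRT is recovered by attaching stick $ui$ at a fraction $U_{ui}$ of the way along stick $u$. These fractions are independent uniform variables, independent of all the masses and lengths.

An $L$-tree covers each stick up to the highest child stick that it enters. Its total length therefore involves the fractions only through their maxima over finite sets. The laws of these maxima are compatible with any prescribed multiplicity of ties.

\begin{lemma}\label{ties}
For each $b\in\{2,3,\ldots,\infty\}$ there are random variables $V_1,V_2,\ldots$ in $[0,1]$ such that
\begin{equation}\label{max}
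P\Big(\max_{i\in A}V_i\le t\Big)=t^{|A|}\qquad\text{for all finite non-empty }A\text{ and all }t\in[0,1],
\end{equation}
and, almost surely, every value that occurs in the sequence occurs exactly $b$ times.
\end{lemma}

Keep the masses and lengths, and attach the children of each stick according to an independent copy of $(V_i)$. This gives our first alternative.

\begin{theorem}\label{degree}
For each $d\in\{3,4,\ldots,\infty\}$ there is a compact random tree, whose mass has full support and is carried by its leaves, such that
\begin{enumerate}
\item almost surely, it has branch points and every one of them has exactly $d$ children;
\item for each $k\ge1$, $S_k^2$ has exactly the $\chi^2_{2k}$ distribution.
\end{enumerate}
\end{theorem}

A test that uses the total length of one $L$-tree from each observed tree therefore rejects with the same probability under this model as under the CRT. Yet full support implies that $L(\tau,[k])$ is non-binary with probability tending to one.

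\section{Binary alternatives for invariant tests}\label{binary}
The trees of Theorem \ref{degree} are exposed by counting branches. That theorem also says nothing about tests that combine several $L$-trees from the same tree, as happens when the scale is estimated from the depth of a random vertex. A different construction handles both points.

\subsection{The even version of a tree}
Let $\tau$ be the CRT or a finite tree. The points $x$ with $\mu(\tau_x)>1/2$ form a path from the root to a point $c$, which in the CRT is the centroid. Call this path the \emph{trunk} and $\tau_c$ the \emph{crown}. If $x$ is a branch point in the interior of the trunk, the \emph{bush} at $x$ is the union of the components of $\tau\setminus\{x\}$ that do not meet the trunk.

Rank the bushes by decreasing mass. In a finite tree, give the leaves independent uniform keys, and break ties between bushes by their smallest keys. To \emph{exchange} two bushes is to detach them and attach each at the other's place. Mass, keys and sampled points move with the bush. In an ordered tree, its parts keep their order and their side of the trunk. An exchange preserves the trunk, the crown and the ranks.

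Fix $q\ge2$, and let group $g$ consist of the bushes with ranks $(g-1)q+1,\ldots,gq$. Let $\varepsilon_g$ be the sign of the permutation in which these ranks are met on the way up the trunk. Set $\varepsilon_g=0$ if there are fewer than $gq$ bushes. The \emph{even version} $\tau^{(q)}$ is obtained by exchanging the first two bushes, by rank, in every group with $\varepsilon_g=-1$.

The even version of the CRT has the same attachment points and the same bushes, whose diameters tend to zero. It is therefore compact and binary, and its mass has full support.

\begin{theorem}\label{even}
Let $q\ge 2$ and $r\ge1$.
\begin{enumerate}
\item If $q\ge2^r+r+1$, then for all finite index sets $B_1,\ldots,B_r$,
\[
\big(I(\T^{(q)},B_j)\big)_{j\le r}\overset{d}{=}\big(I(\T,B_j)\big)_{j\le r}.
\]
For nested sets $B_1\subset\cdots\subset B_r$, it suffices that $q\ge2r+2$.
\item Under $\T^{(q)}$, the entire sequence $(S_k)_{k\ge1}$ is within total variation distance $2^{1-q}$ of the Poisson process of rate $t\,dt$.
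\item The total variation distance between the laws of the shapes of $L(\T^{(q)},[k])$ and $L(\T,[k])$ tends to one as $k\to\infty$. In particular, the laws of $\T^{(q)}$ and $\T$ are mutually singular.
\end{enumerate}
\end{theorem}

For example, the unordered branch lengths of $L(\T^{(4)},[k])$ have exactly the law prescribed by (C1), for every $k$.

\subsection{Conditioned Galton--Watson trees}
The agreement of inventories does not rely on a limit.

\begin{theorem}\label{gw}
Let $\tau_n$ be a critical finite-variance conditioned Galton--Watson tree as in Section \ref{prelim}, and let $q\ge2$.
\begin{enumerate}
\item For every attainable $n$, part (1) of Theorem \ref{even} holds with $\tau_n$ in place of $\T$. It holds jointly with the numbers of vertices of each out-degree in the whole tree. It remains true when the uniform samples are drawn without replacement, or from all vertices, or with sizes that depend on the number of leaves.
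\item For every $\alpha>0$ there are $k$ and a set $\mathcal{A}$ of shapes, depending only on $\alpha$ and $q$, such that for all sufficiently large $n$,
\[
P\big(\text{shape of }L(\tau_n,[k])\in\mathcal{A}\big)\le\alpha,\qquad
P\big(\text{shape of }L(\tau_n^{(q)},[k])\in\mathcal{A}\big)\ge1-\alpha.
\]
\end{enumerate}
\end{theorem}

Consider any number of independent trees of any sizes, and a test that sees each tree only through $r$ inventories. Take $q=2^r+r+1$. By part (1), replacing some or all of the trees by their even versions does not change the probability of rejection. Thus one-sample and two-sample tests both have power equal to their size. The tests of \citet{BKDRB} use one $L$-tree and the depth of one random vertex, so $r=2$ and $q=7$ suffice for them.

By part (2), this failure is not due to the alternative being close to the null. The shape spanned by a fixed number of leaves of one large tree separates the alternative from the null, whatever the critical finite-variance offspring distribution.

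\section{Sharp bounds on the number of inventories}\label{sharp}
Say that \emph{$r$ inventories certify $k$ leaves} if the following holds: whenever a model agrees with the CRT on the joint law of every collection of $r$ inventories, it also agrees with the CRT on the law of $L(\cdot,[k])$, including its shape. For \emph{$r$ nested inventories}, agreement is assumed only when $B_1\subset\cdots\subset B_r$. In both cases the sets $B_j$ may be arbitrarily large.

\begin{theorem}\label{count}
Let $r\ge1$ and $k\ge2$.
\begin{enumerate}
\item $r$ nested inventories certify $k$ leaves if and only if $k\le2r$. For the positive statement, the sets $[2],[4],\ldots,[2r]$ suffice.
\item $r$ inventories certify $k$ leaves if $r\ge5\lceil\log_2k\rceil+1$, and do not if $k\ge2^r+r$.
\end{enumerate}
\end{theorem}

Each additional nested $L$-tree thus certifies exactly two more leaves, however many leaves it contains. The positive half of (1) uses exchangeability, since the inventories of $[2],[4],\ldots,[2r]$ need not determine the individual $L$-tree.

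\section{Discussion}\label{disc}
The symmetry of the density in (C1) makes invariant tests easy to calibrate. Our results show its price: a bounded number of inventories per tree cannot give a test that is consistent against all projective, label-invariant alternatives. For the alternatives constructed here, examining the shape of the $L$-tree is a remedy.

The scope of the results should be kept in mind. The alternatives are designed to defeat the tests, and we make no claim that they occur in applications. In Section \ref{binary}, the alternative is chosen after $r$. Finally, we do not settle whether the joint law of the entire sequence $(S_k)$ characterizes the CRT. Theorem \ref{even} shows that its $r$-dimensional marginals do not, for any fixed $r$, and that a singular model can reproduce the whole sequence to any prescribed accuracy in total variation.

\newpage
\begin{center}\textbf{SUPPLEMENTARY MATERIAL}\end{center}
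\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Properties of the non-binary model}
\noindent\textbf{Proof of Lemma \ref{ties}}.
A \emph{state} is a partition of the positive integers into finite clusters, together with a closed dyadic interval $J_C\subset[0,1]$ for each cluster $C$. Initially every cluster is a singleton with interval $[0,1]$. For a finite set $A$ put
\[
G(A,t)=\prod_{C:\,C\cap A\ne\emptyset}\frac{|J_C\cap[0,t]|}{|J_C|},
\]
which is initially $t^{|A|}$. We use two random moves, each of which preserves the conditional expectation of every $G(A,t)$.

A \emph{halving} replaces the interval of one cluster by one of its two halves, chosen by a fair coin.

A \emph{meeting} applies to two clusters with the same interval, which we identify affinely with $[0,1]$. Define probability densities
\[
p_0(x)=4\min(x,1-x),\qquad p_-(x)=4(1-2x)^+,\qquad p_+(x)=4(2x-1)^+.
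\]
A continuous density is the increasing limit of its lower dyadic step functions, and so is a countable mixture of uniform densities on dyadic intervals. To draw an interval from the density means to draw from this mixture. With probability $1/2$, unite the two clusters and draw their interval from $p_0$. Otherwise keep them apart and draw their intervals independently from $p_-$ and $p_+$, with a fair coin deciding which receives which. We have
\[
\tfrac12p_0+\tfrac14(p_-+p_+)=1,\qquad \tfrac12p_0(x)+\tfrac12p_+(x)=2x.
\]
The first identity shows that the expectation of $G(A,t)$ is preserved when $A$ meets exactly one of the two clusters. The second shows it when $A$ meets both, since the maximum of draws from $p_-$ and $p_+$ has density $p_+$.

To \emph{enlarge} a cluster $C$, take an index outside $C$ that has not been involved in any move, and halve its interval until it has length $|J_C|$. If the result is $J_C$, perform a meeting. Repeat with new indices until a union occurs. Between meetings $J_C$ is fixed, and each trial leads to a meeting with probability $|J_C|>0$. Each meeting produces a union with probability $1/2$. Enlargement therefore terminates almost surely, and adds one element to $C$.

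Stage $n=1,2,\ldots$ has two steps. First, for $i=1,\ldots,n$ in turn, enlarge the cluster of $i$ until it has $\min(n,b)$ elements. Second, halve the intervals of all clusters meeting $[n]$, at least once, until they are pairwise disjoint. This terminates because repeated halvings converge to independent points with continuous laws.

The intervals of the cluster containing $i$ decrease to a point $V_i$. If $i$ and $j$ are ever in the same cluster, then $V_i=V_j$. Otherwise their intervals are disjoint after stage $\max(i,j)$, and $V_i\neq V_j$. Hence each value occurs exactly $b$ times.

Along the sequence of moves, $G(A,t)$ is a bounded martingale. It converges to $1$ if $\max_AV_i<t$, and to $0$ if $\max_AV_i>t$. Thus
\[
P\big(\max\nolimits_AV_i<t\big)\le t^{|A|}\le P\big(\max\nolimits_AV_i\le t\big)
\]
for every $t$, which gives \eqref{max}.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{degree}}.
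For any fractions $v_{ui}\in(0,1)$, attach stick $ui$ at distance $\ell_uv_{ui}$ along stick $u$, and let $\tau(v)$ be the metric completion. We first check compactness, by an argument that is standard for recursive gluing; compare \citet{RW}.

By (C2), with $\theta=E\sum_iw_i^2<1$ and $E\ell^4=8$,
\[
E\sum_{|u|=j}\ell_u^4=8\theta^j.
\]
Hence, almost surely, $\sum_j\max_{|u|=j}\ell_u<\infty$, and only finitely many sticks are longer than any given $\eta>0$. These sticks, their ancestors and the first stick form a finite tree. For every $g$, all points of $\tau(v)$ lie within $g\eta+\sum_{j>g}\max_{|u|=j}\ell_u$ of that finite tree. So $\tau(v)$ is compact.

Each infinite word determines a sequence of sticks converging to a leaf of $\tau(v)$. Since $w_u=\sum_iw_{ui}$, there is a probability measure on infinite words that gives mass $w_u$ to the words beginning with $u$. Let $\mu$ be its image in $\tau(v)$.

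With $v=U$ we recover $\T$ and its mass. Indeed, the same fourth-moment calculation shows that the largest height of a subtree of generation $j$ tends to zero. The sticks are therefore dense in $\T$. Almost every point lies in one subtree of each generation, and is the limit associated with the resulting word.

Now take $b=d-1$. Let the sequences $(V_{ui})_{i\ge1}$ be independent copies of the sequence in Lemma \ref{ties}, independent of the masses and lengths. Each $V_{ui}$ is uniform, so it lies in $(0,1)$. The branch points of $\tau(V)$ are the attachment points. Each has $b+1=d$ children, namely the $b$ attached sticks and the continuation of the parent stick.

By \eqref{max}, for fixed $t$ the events $\{V_i\le t\}$ are independent with probability $t$. The law of large numbers, applied at rational $t$, shows that the attachment points are dense on each stick. The subtrees attached there have positive mass and, by compactness, diameters tending to zero. Thus $\mu$ has full support.

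Finally, sample $k$ infinite words. Let $A_u$ be the finite set of $i$ such that one of them begins with $ui$. In $\tau(v)$,
\[
S_k=\sum_u\ell_u\max_{i\in A_u}v_{ui},\qquad\max\emptyset=0.
\]
Condition on the masses, the lengths and the sampled words. The summands are then independent, and by \eqref{max} each has the same law for $v=V$ as for $v=U$. The result follows from (C1).\qed

\section{Properties of the even version}
In this section $\tau$ is either $\T$ or $\tau_n$.

\begin{lemma}\label{invariant}
For any two fixed ranks, exchanging the bushes of these ranks, when both exist, preserves the joint law of the tree and the sample.
\end{lemma}
\begin{proof}
An exchange is a mass-preserving bijection between two trees. In the finite case it maps leaves to leaves and vertices to vertices. It therefore carries a sample to a sample, under each of the sampling schemes considered. It remains to check the law of the tree.

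For $\tau_n$, the exchange is an involution that permutes out-degrees, edge lengths and keys. It preserves the weight $\prod_v\pi_{o(v)}$, and hence the law.

For $\T$, use (C2) and put $a_i=\sum_{j:U_j>U_i}w_j$. Subtree $i$ is attached at the centroid exactly on the event
\[
E_i=\{a_i<1/2,\ w_i<1/2,\ a_i+w_i>1/2\}.
\]
Up to a null set, these events partition the event that $X$ is in the crown. On $E_i$ the crown has mass $a_i+w_i$. Thus, for bounded measurable $F$,
\[
EF(\T)=\sum_iE\left[F(\T)\frac{\mathbf{1}_{E_i}}{a_i+w_i}\right].
\]
In the $i$th term, condition on $\ell$, the subtrees, and all the variables $\max(U_j,U_i)$. This determines the weight $\mathbf{1}_{E_i}/(a_i+w_i)$. On $E_i$ it also determines the crown, the trunk length and the ranked bushes. The $U_j$ that lie below $U_i$ remain independent and uniform on $[0,U_i]$. They give the positions of the bushes, so exchanging two of them leaves the term unchanged.
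\end{proof}

Let $\tau^{(q,m)}$ be obtained by correcting the signs of the first $m$ groups only. An exchange inside group $g$ reverses $\varepsilon_g$ and leaves the other signs unchanged. By Lemma \ref{invariant}, the law of $\tau^{(q,m)}$ and its sample therefore has density
\begin{equation}\label{density}
\prod_{g=1}^m(1+\varepsilon_g)
\end{equation}
with respect to that of $\tau$ and its sample.

\begin{lemma}\label{blind}
Let $W$ be a function of the tree and the sample. Suppose that, in every complete group, a measurable rule selects two ranks whose exchange changes neither $W$ nor the selected pair. Then $W$ has the same law under $\tau^{(q,m)}$ as under $\tau$.
\end{lemma}
\begin{proof}
Fix $g$. For each pair of ranks in group $g$, the event that this pair is selected is invariant under its exchange. By Lemma \ref{invariant}, exchanging the selected pair is therefore a measure-preserving involution of the event that group $g$ is complete. It fixes $W$ and reverses only $\varepsilon_g$. Hence $E[F(W)\prod_{h\in H}\varepsilon_h]=0$ for every bounded $F$ and every finite set $H$ containing $g$. Expanding \eqref{density} gives the result.
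\end{proof}

A finite sample meets only finitely many bushes. Its $L$-trees in $\tau^{(q,m)}$ and $\tau^{(q)}$ thus coincide for all large $m$. In the applications below, the conclusion of Lemma \ref{blind} therefore passes to $\tau^{(q)}$.

\medskip
\noindent\textbf{Proof of Theorem \ref{even}(1) and Theorem \ref{gw}(1)}.
The \emph{pattern} of a bush is the set of $j$ for which it contains a point indexed by $B_j$. There are at most $2^r$ patterns, and at most $r+1$ when the sets are nested. Call a bush \emph{exposed} if, for some $j$, it is the highest bush containing a point indexed by $B_j$. At most $r$ bushes are exposed.

By the assumption on $q$, every complete group contains two unexposed bushes with the same pattern. Select the first such pair in lexicographic order of ranks. Exchanging them changes no patterns. For each $j$, it also preserves the set of attachment points visited by $B_j$ and the bush at the highest of them. The exposed bushes are therefore unchanged, and so is the selected pair.

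Fix $j$. If neither selected bush contains a point indexed by $B_j$, then $L(\tau,B_j)$ is unchanged. Otherwise both do, and a third such bush lies above them. Their two attachment points are then branch points of the $L$-tree, before and after the exchange. The branches along the trunk stay in place. Those inside the two bushes move with their lengths and labels, and none of them touches the root. In both cases $I(\tau,B_j)$ is unchanged. In a finite tree, the out-degree counts are unchanged too. Lemma \ref{blind} applies.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{even}(2)}.
Let $E$ be the event that one of $X_1,\ldots,X_{q-1}$ is in the crown. It is invariant under exchanges, and $P(E^c)\le2^{1-q}$.

On $E$, at most $q-2$ points precede the first point in the crown. In each group, select the first two bushes containing none of these earlier points. Their exchange does not affect the $L$-trees before the crown is reached. Afterwards the $L$-trees contain the whole trunk, so their total lengths are also unaffected. On $E^c$, select the first two ranks.

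Apply Lemma \ref{blind} to $W=\mathbf{1}_E\cdot(1,S_1,\ldots,S_k)$ for every $k$. It shows that the two laws of $(S_k)_{k\geq1}$, restricted to $E$, coincide. Their total variation distance is at most $P(E^c)$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{even}(3) and Theorem \ref{gw}(2)}.
We show that finitely many signs can be read from the shape of a large sample.

Let $K(\tau)$ be the closure of $\{0\}\cup\{\mu(\tau_x):x\ne\text{root}\}$. For a compact set $K\subset[0,1]$, a \emph{gap} will mean a complementary interval with both endpoints in $K\cap(1/2,1]$. The gaps of $K(\tau)$ correspond to the bushes. Their lengths are the masses of the bushes, and their order is the reverse of the order along the trunk.

Define $\widehat K_k$ in the same way, using the empirical measure of $X_1,\ldots,X_k$. It is a function of the shape of $L(\tau,[k])$. Any two sets $\tau_x$ are nested or disjoint, so these sets have Vapnik--Chervonenkis dimension at most two. By the uniform law of large numbers of \citet{VC}, there is a sequence $\delta_k\to0$, independent of the tree, such that the Hausdorff distance satisfies
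\begin{equation}\label{vc}
P\big(d_H(\widehat K_k,K(\tau))>\delta_k\mid\tau\big)\le\delta_k.
\end{equation}
Together with the convergence of shapes for each fixed $k$, this shows that $K(\tau_n)$ converges in law to $K(\T)$.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the gap lengths of $K$, padded with zeros. Call $K$ \emph{$(m,\eta)$-stable} if
\[
\operatorname{dist}(1/2,K)>\eta\qquad\text{and}\qquad\gamma_i-\gamma_{i+1}>4\eta\quad(1\le i\le mq).
\]
Suppose that $K$ is stable and $d_H(K,K')\le\eta$. The parts of the two sets above $1/2$ are then within distance $\eta$ of each other. Each gap longer than $2\eta$ in either set corresponds to a gap in the other, with endpoints displaced by at most $\eta$. It follows that the $mq$ longest gaps correspond, with the same ranking and the same order. So $K$ and $K'$ give the same first $m$ signs. The same correspondence shows that the stable sets form an open family.

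Stability is unchanged on passing to the even version, because the bush masses, the crown mass and the values $\mu(\tau_x)$ off the trunk are unchanged. Let $\beta$ be the probability that $K(\tau)$ is not stable. Let $\mathcal{A}$ be the set of shapes for which the gap lengths of $\widehat K_k$ satisfy $\gamma_1>\cdots>\gamma_{mq+1}$ and the first $m$ signs are positive.

Since \eqref{density} integrates to one, the first $m$ signs of $\tau$ are all positive with probability at most $2^{-m}$. Hence, when $\delta_k\le\eta$, the probability of $\mathcal{A}$ is
\[
\text{at most }2^{-m}+\beta+\delta_k\text{ under }\tau,\qquad
\text{at least }1-\beta-\delta_k\text{ under }\tau^{(q)}.
\]
By (C2) and (C3), the CRT has infinitely many bushes with distinct masses, and $1/2\notin K(\T)$. Its value of $\beta$ therefore tends to zero as $\eta\to0$, for fixed $m$. By openness and convergence in law, the upper limit of $\beta$ for $\tau_n$ is at most its value for $\T$. Choosing $m$, then $\eta$, and then $k$ proves both statements.\qed

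\section{Proof of Theorem \ref{count}}
Call a binary $L$-tree \emph{generic} if its branch lengths are linearly independent over the rationals. This holds almost surely for the CRT, by (C1). Being binary and generic can be read from the inventory, so it also holds for any model with the same inventory law. We name the branches of a generic tree by their lengths. The length of a branch in a smaller $L$-tree then identifies the original branches of which it is composed.

\subsection{The negative statements}
Take $q=2r+2$ in the nested case and $q=2^r+r+1$ otherwise, so that $q\ge4$. We construct a model with the required inventory laws whose $L$-tree on $q-1$ leaves is not Brownian. By projectivity, it is then not Brownian on any larger number of leaves.

Let $x_1<\cdots<x_q$ be the attachment heights of the $q$ heaviest bushes of $\T$. For a permutation $\sigma$ of $[q]$, let $\T^\sigma$ be the tree with bush $\sigma(j)$ placed at height $x_j$. By Lemma \ref{invariant}, the actual order is uniform and independent of $\T^{\mathrm{id}}$. For a Borel set $A$ of $L$-trees put
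\[
D(A)=\sum_\sigma\sgn(\sigma)\,P\big(L(\T^\sigma,[q-1])\in A\mid\T^{\mathrm{id}}\big).
\]
Consider the model with density $1+\varepsilon_1\sgn D(A)$ relative to the CRT. Exchanges in the first group do not change $D(A)$. The involution used for Theorem \ref{even}(1) therefore shows that this model has the required inventory laws. It changes the probability of $A$ by $E|D(A)|/q!$. Since the Borel sets are generated by a countable algebra, it suffices to show that the signed measure $D$ is almost surely non-zero.

Let $\nu_i$ be the image of the mass on bush $i$ under distance to its attachment point. Write $\nu(A')=(\nu_1(A'),\ldots,\nu_q(A'))$. By (C2), the bush heights are almost surely distinct. By full support, they are the right endpoints of the supports of the $\nu_i$. These measures are thus linearly independent, and the vectors $\nu(A')$ span $\mathbb{R}^q$.

Let $h$ be the largest of the $q$ heights, and put $\delta=x_q-x_{q-1}$. Choose $0<\rho<\delta$ so that all the other heights are less than $h-\rho$, and put $A_{q-1}=(h-\rho,\infty)$. Then $\nu(A_{q-1})$ is a positive multiple of a coordinate vector. In particular it is independent of $\mathbf{1}=(1,\ldots,1)$. We can therefore choose Borel sets $A_1,\ldots,A_{q-2}$ such that
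\begin{equation}\label{det}
\det\big(\mathbf{1},\nu(A_1),\ldots,\nu(A_{q-1})\big)\ne0.
\end{equation}
Let $A$ consist of the binary $L$-trees with the following properties.
\begin{enumerate}[(a)]
\item The root branch has length $x_2$.
\item Leaves $1,\ldots,q-2$ branch off singly from the path to leaf $q-1$, in this order.
\item The terminal branch of leaf $i\le q-2$ has length in $A_i$, and that of leaf $q-1$ has length greater than $h+\delta-\rho$.
\end{enumerate}

To compute $D(A)$, move the same sample through all the trees $\T^\sigma$. If the sample misses two of the $q$ bushes, its contributions cancel in pairs on exchanging these two. Otherwise its $q-1$ points lie in distinct bushes among the $q$.

In that case (a) says that the unvisited bush is at $x_1$. Leaf $q-1$ cannot lie in the bush at $x_{q-1}$, because its terminal branch would then have length at most $h$. Thus (a)--(c) say exactly that, for each $i$, the point $X_i$ lies in the bush at $x_{i+1}$, at a distance in $A_i$ from the trunk. So
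\[
D(A)=\sum_\sigma\sgn(\sigma)\prod_{i=1}^{q-1}\nu_{\sigma(i+1)}(A_i),
\]
which is the non-zero determinant \eqref{det}.\qed

\subsection{The positive statement for nested inventories}
In this subsection we forget the labels, but inventories still distinguish the root branch and the terminal branches. For a generic tree $t$ with $2r$ leaves, let $N(t;J_1,\ldots,J_r)$ count the ways to delete pairs of leaves successively so that the tree with $2j$ leaves has inventory $J_j$, for every $j\le r$.

\begin{lemma}\label{linear}
Let $f$ be a finitely supported real function on generic trees with $2r$ leaves. If $\sum_tf(t)N(t;J_1,\ldots,J_r)=0$ for all $J_1,\ldots,J_r$, then $f=0$.
\end{lemma}
\begin{proof}
For $r=1$ the inventory determines the tree. Let $r\ge2$ and fix $J_r=J$. For trees $t'$ with $2r-2$ leaves put
\[
f'(t')=\sum_{t\text{ with inventory }J}f(t)\cdot\#\{\text{pairs of leaves of }t\text{ whose deletion gives }t'\}.
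\]
This function is finitely supported on generic trees and satisfies the hypothesis for $r-1$. By induction, $f'=0$.

Let $t$ have inventory $J$. Among its vertices with at least three descendant leaves, choose one that has no such vertex above it. Each of its two children has one or two descendant leaves. This gives two cases.

\emph{Three leaves.} Above the vertex are a terminal branch $c$, and a branch $e$ carrying two terminal branches $a,b$. Let $z$ be the branch below the vertex. Deleting the leaves at $a$ and $b$ gives a tree $t'$ with a terminal branch $c+z$.

Consider any tree with inventory $J$ that reduces to $t'$. It subdivides only this branch of $t'$, and $c$ is the upper part because it is terminal. The unused branches $e,a,b$ must all hang from the subdivision point, with $a$ and $b$ above $e$. So that tree is $t$, and $f(t)=f'(t')=0$.

\emph{Four leaves.} Above the vertex are branches $e,e'$, each carrying two terminal branches. Let $a$ be a terminal branch on $e$, and let $b_1,b_2,b_3$ be the other three. Let $t_i$ agree with $t$, except that $a,b_i$ are on $e$ and the remaining two are on $e'$. One of the $t_i$ is $t$.

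Let $t'$ be the tree in which these four leaves are replaced by two, with terminal branches $e+a$ and $e'+b_3$. A tree with inventory $J$ that reduces to $t'$ has two subdivision points, with $b_1$ attached at one and $b_2$ at the other. It is therefore $t_1$ or $t_2$, and $f(t_1)+f(t_2)=0$. In the same way, $f(t_1)+f(t_3)=f(t_2)+f(t_3)=0$. All three values vanish.
\end{proof}

Suppose now that a model agrees with the CRT on the joint law of the inventories of $[2],[4],\ldots,[2r]$. By exchangeability, given the unlabelled $L$-tree on $2r$ leaves, the smaller ones are obtained by deleting uniformly chosen pairs. Condition on the unlabelled inventory of $[2r]$, which leaves finitely many possible trees. For almost every value of this inventory, the difference of the two conditional laws satisfies the hypothesis of Lemma \ref{linear}. The unlabelled laws therefore agree. By exchangeability, so do the labelled laws.\qed

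\subsection{The positive statement for arbitrary inventories}
We show that each labelled binary shape on $[k]$ admits a family of at most $5\lceil\log_2k\rceil+1$ subsets of $[k]$ with the following property. If $t$ is generic and has this shape, then no other $L$-tree on $[k]$ has the same inventories for these subsets.

This suffices. Let $\Phi$ be the map to these inventories, and let $A$ be a Borel set of generic trees of the given shape. Then $A=\Phi^{-1}(\Phi(A))$, and $\Phi(A)$ is Borel because $\Phi$ is injective on $A$. So the probability of $A$ is determined by the law of $\Phi$. Summing over the shapes determines the law of the $L$-tree.

\medskip
\noindent\underline{\emph{Choice of the subsets}}.
We use the heavy-path decomposition of \citet{ST}. At each branch point, continue the incoming path into a child with the larger number of leaves, breaking ties in a fixed way. Start a new path in the other child. This partitions the branches into $k$ paths, each ending at a leaf. Call the interior vertices of a path its \emph{junctions}, and number them from the bottom.

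The root path has level zero, and a path attached to a path of level $l$ has level $l+1$. Each increase in level at least halves the number of leaves. The levels are therefore at most $M=\lfloor\log_2k\rfloor$, and paths of level $M$ have no junctions. Take the following subsets.
\begin{enumerate}[(a)]
\item The full set $[k]$.
\item For each $0\le l<M$, the set $C_l$ of leaves that end paths of level at most $l$.
\item For each $0\le l<M$, two enlargements of $C_l$. One adds the leaves ending the paths of level $l+1$ that are attached at odd junctions. The other does the same for even junctions.
\item Number the leaves $0,\ldots,k-1$ in depth-first order. For each of the $\lceil\log_2k\rceil$ binary digits, take the leaves with that digit $0$, and the leaves with that digit $1$.
\end{enumerate}

Say that a subset \emph{uses} a branch if its $L$-tree contains that branch. The first branches of distinct paths are used by distinct collections of our subsets. Indeed, the sets $C_l$ distinguish different levels. At the same level, the leaves above two first branches form disjoint intervals in depth-first order. The sets in (d) that use a branch determine the smallest dyadic block containing its interval. Disjoint intervals cannot have the same smallest block, since each would contain the two middle elements of that block, or its only element.

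\medskip
\noindent\underline{\emph{Reconstruction}}.
Let $\tilde t$ have the same inventories as $t$. By (a), it is binary and has the same branches, with the same root branch and terminal labels. By genericity, each subset uses the same branches in both trees, and joins them into the same longer branches.

A path of level $l<M$ forms one branch of the $L$-tree of $C_l$. It is therefore a line of descent in $\tilde t$ as well. Any two consecutive branches of the path form, by themselves, one branch of an $L$-tree from (c). They are therefore consecutive in $\tilde t$. The terminal branch fixes the direction. Hence $\tilde t$ has the same paths as $t$, and their $k-1$ junctions account for all its branch points.

It remains to identify the path attached at each junction. Let the junction lie between consecutive branches $e$ and $e'$ of a path, with $e$ below. In either tree, a subset uses the third branch at this junction if and only if it uses $e$ and does not join $e$ and $e'$ into one branch. The third branches in $t$ and $\tilde t$ are thus used by the same subsets. Both are first branches of paths, so they are equal. Hence $\tilde t=t$.\qed

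\end{document}
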